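# Reciprocating Preferences Revisited: Short Proofs and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Chiu studied a college admissions mechanism that runs deferred acceptance after each college has rewarded the students who list it highly. We re-examine their three principal claims. The first, that the outcome is stable and student-optimal for the modified rankings, follows from one deletion lemma whose idea is classical. The second, that students are truthful in Bayesian equilibrium when preferences are uniformly random and colleges are symmetric, then follows from one exchange of adjacent choices. This shortens the original proof and closes a gap in it. The third, that truthful reporting is dominant for colleges, is false with four or more colleges. Under a common tie-breaking lottery, we prove it when each student lists at most three colleges, and we prove its Nash equilibrium version when all colleges have the same true policy.

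## 1 Introduction

Centralized admissions systems must decide whether a college may take account of where an applicant has listed it. The deferred acceptance (DA) algorithm of Gale and Shapley (1962) ignores this information, while the Boston mechanism puts it above everything else. Motivated by university admissions in Hong Kong, Liu and Chiu (2010) joined the two in one family, in which each college mixes the examination score with a bonus for the applicant's interest.

Their paper numbers its results as properties and does not single out a main theorem. We therefore treat the result that gives the paper its title, together with the two that have the longest proofs. Following their numbering, we call them LC1, LC3 and LC5. Their Properties 2 and 4, on manipulation by students, are not considered.

- **LC1:** the outcome is stable and student-optimal with respect to the modified rankings. Liu and Chiu cite Gale and Shapley, who argue stability and optimality separately. We obtain both from one lemma. The device is known, so for LC1 we do not claim to improve on the simplest existing proof. We also show that LC1 contains the whole Gale–Shapley theorem.
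- **LC3:** with equal quotas, independent uniform weights and uniformly random preferences, students are truthful in Bayesian Nash equilibrium. The original proof tacitly treats the colleges' bonus functions as symmetric, and the claim fails without some such assumption. We give a shorter and complete proof, valid for every belief that is symmetric across colleges.
- **LC5:** once students' lists are fixed, truthful reporting is dominant for each college. This cannot be proved, because it is false. We give a counterexample with four colleges and prove two restricted versions.

No outside result is used in any proof.

Section 2 sets out the model. Section 3 states the properties and proves the first. Section 4 discusses the assumptions and earlier work, and Section 5 concludes. The remaining proofs for Section 3 are in the appendices.

## 2 The Model of Reciprocating Preferences

There are finitely many students and $m$ colleges. College $c$ has quota $q_c\ge1$. Student $s$ has an examination score $f_s$ and submits a strictly ordered list of some or all of the colleges. Let $r_s(c)$ be the position of $c$ on that list.

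The *policy* of college $c$ consists of a reciprocating factor $\alpha_c\in[0,1]$ and a non-increasing bonus function $h_c$. The college ranks the students who list it by the merit score

$$mrt_c(s)=(1-\alpha_c)f_s+\alpha_c\,h_c(r_s(c)).$$

Ties are broken first by $f_s$ and then by a lottery, which may differ between colleges. The resulting strict *merit orders* are computed once, from the submitted lists, and stay fixed while the algorithm runs.

A *matching* $\mu$ assigns each student to at most one college on her list and respects the quotas. Being unmatched is worse than any listed college.

**Definition 1.** A listed pair $(s,c)$ *blocks* $\mu$ if $s$ prefers $c$ to $\mu(s)$, and $c$ either has a vacancy or ranks $s$ above a member of $\mu(c)$. A matching is *R-stable* if no listed pair blocks it.

The mechanism runs student-proposing DA on these data. Call the first remaining college on a student's list her *head*. DA repeats the following step for as long as possible.

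> **Rejection.** If $c$ is the head of $s$, and also the head of $q_c$ students whom $c$ ranks above $s$, then $s$ crosses $c$ off her list.

Each student is then assigned to her head, or is unmatched if her list is empty. The usual algorithm, which works in rounds, is one way of ordering these steps.

## 3 Properties of the Mechanism

### 3.1 Stability and Optimality

**Property 1 (LC1).** *The outcome is R-stable, and every student likes it at least as well as any other R-stable matching. In particular, it does not depend on the order of the rejections.*

**Lemma 1.** *A rejection does not change the set of R-stable matchings.*

*Proof.* Suppose $s$ crosses off $c$, and let $A$ be the $q_c$ students who justify the step. Let $\nu$ be R-stable either for the lists before the step or for the lists after it.

We claim that $\nu$ fills $c$ with students ranked above $s$. This is clear if $\nu(c)=A$. Otherwise some $t\in A$ is not assigned to her head $c$. Since $(t,c)$ does not block, $c$ is filled with students ranked above $t$, and hence above $s$.

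So the pair $(s,c)$ neither belongs to $\nu$ nor blocks it. The two families of lists differ only in this pair, so $\nu$ is R-stable for both. ∎

*Proof of Property 1.* Each step shortens a list, so the process stops. At that point no college $c$ is the head of more than $q_c$ students, and the outcome is a matching. It gives everyone her best remaining choice, so for the final lists it is R-stable and optimal. By Lemma 1, the final and the submitted lists have the same R-stable matchings. ∎

**Corollary 1.** *The Boston outcome is R-stable for the merit orders given by $\alpha_c=1$ and strictly decreasing $h_c$ at every college.*

*Proof.* Run DA in rounds. If nobody has yet been displaced, every new applicant in round $k$ is applying to her $k$-th choice, and so ranks below the students already held there. By induction nobody is ever displaced, which is the Boston procedure. ∎

### 3.2 Strategies of Students

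Fix a student $s$. The *state* consists of everything other than her own list: the other lists, the policies, the scores and the lotteries. Call her belief about the state *symmetric* if it is unchanged by every renaming of the colleges.

**Property 2 (LC3).** *Suppose that the quotas are equal, and that $s$ has a symmetric belief and prefers every college to being unmatched. Then, for every $k$, her true list maximizes her probability of entering one of her $k$ favourite colleges. Hence it maximizes her expected utility.*

*Proof.* See Appendix A. ∎

In the setting of LC3, the factors are independent and uniform on an interval, and preferences are independent and uniform over all orderings, both independently of scores and lotteries. The bonus function is common to the colleges (independent, identically distributed ones would also do). If the other students are truthful, then the belief of $s$ is symmetric. Truth-telling is therefore a Bayesian Nash equilibrium.

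### 3.3 Strategies of Colleges

Now fix the students' lists. Each college reports a policy and judges the outcome by its true merit order.

**Property 3 (LC5 is false).** *For every $m\ge4$ there is a market with $m$ colleges, unit quotas, complete lists and a common bonus function in which a college gains by misreporting only its reciprocating factor.*

*Proof.* See Appendix B. ∎

The claim survives in two cases.

**Property 4.** *Suppose that all colleges use the same lottery. Fix a college $c$, and assume one of the following:*

1. *every student lists at most three colleges; or*
2. *every other college reports the true policy of $c$.*

*If some report gives $c$ at least $j$ students, then the truthful report also gives it at least $j$ students, and the $j$-th best of them is at least as good.*

*Proof.* See Appendix C. ∎

In both cases, then, truth is optimal for every additive utility that is non-negative and respects the true merit order. Case 1 places no condition on the other colleges' reports. So, with a common lottery, LC5 holds for $m\le3$ and fails for every $m\ge4$. Case 2 makes truth-telling an ex post Nash equilibrium when all colleges have the same true policy.

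## 4 Further Discussions

**Why the Bonus Functions Must Be Symmetric.** Take three students with scores $3,2,1$ and uniformly random preferences. Take two colleges $a,b$ with one seat each and factors uniform on $[1/3,2/3]$. Let the bonuses for positions one and two be $(1.1,\,1)$ at $a$ and $(11,\,1)$ at $b$. Then $a$ always ranks by score, while $b$ ranks first by position.

Suppose the middle student prefers $a$ and the others are truthful. If the top student chooses $b$, the middle student gets $a$ with either list. If the top student chooses $a$, listing $b$ first secures $b$, whereas the true list obtains $b$ only when the bottom student lists $a$ first. Lying is thus strictly better. So LC3 cannot be read as allowing arbitrary known bonus functions.

**LC1 Contains the Gale–Shapley Theorem.** One might hope that the linear form of the merit score gives a shortcut to LC1. However, it can encode any rankings.

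Take an ordinary market with students $1,\dots,n$ and $m$ colleges, and represent the ranking of college $c$ by numbers $w_c(i)\in(0,1)$. Add $(n-1)m$ filler colleges with one seat and factor $0$. For each filler, add a student of score $n+1$ who lists only that filler. Give student $i$ the score $i$, and put $(i-1)m$ fillers ahead of her original list.

For an original college $c$, the positions $r_i(c)$ now increase strictly with $i$. We may therefore take $\alpha_c=1/2$ and a strictly decreasing $h_c$ with

$$h_c(r_i(c))=n-i+w_c(i).$$

Then $mrt_c(i)=(n+w_c(i))/2$, which is the prescribed ranking. In DA and in every R-stable matching, each filler takes its own student, and what remains is the original market. Any proof of LC1 thus proves the theorem of Gale and Shapley.

**Related Work.** Deleting dominated pairs without changing the stable matchings is an established technique. See the reduced lists of Gusfield and Irving (1989), and especially the graph reductions of Balinski and Ratier (1997) and Baïou and Balinski (2000). Lemma 1 is that idea applied to a single rejection. Ishida (2026) gives a recent account of the traditional two-part argument.

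The plan of combining symmetry with monotonicity, used for Property 2, is also not ours. It appears in Majumdar and Sen (2004) for voting, in Featherstone and Niederle (2008) for the Boston mechanism, and in Dasgupta and Mishra (2020) for random assignment. The work specific to the present mechanism is to prove monotonicity. Liu and Chiu, whose proof of LC3 is the only one we know, exchange two arbitrary choices and assert that the promoted student still has fewer than $q_c$ competitors above her. But the set of students who reach $c$ depends on the run, and they do not show that it cannot grow. We exchange only adjacent choices and let optimality do the work, so the later part of the run is never examined. Their integrals over the factors are also unnecessary.

Roth (1982) showed that the receiving side can manipulate DA, and Property 3 realizes this through a change of factor. Property 4 rests on acyclicity, whose consequences for uniqueness and incentives are studied by Romero-Medina and Triossi (2013, 2021). Iimura and Isogaya (2025) obtain acyclicity from additive scores aligned with students' preferences, which is close to our case 2. The count in Appendix C adapts the standard way of comparing two stable matchings (Gale and Sotomayor 1985).

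Related rank-dependent mechanisms are analysed by Dur et al. (2022), Ayoade and Pápai (2023) and Eguchi (2026), with the emphasis on students' incentives. We know of no earlier counterexample to LC5.

## 5 Concluding Remarks

The stability and optimality of the reciprocating mechanism follow from one deletion lemma. Truthfulness of students under equal quotas and symmetric beliefs needs only one further exchange argument. Truthfulness of colleges fails in general, although under a common lottery it is restored by lists of length at most three, or in equilibrium by a common policy. It would be useful to know exactly which combinations of policies leave no college able to manipulate.

## Appendices

### A Proof of Property 2

**Lemma 2.** *Fix the state. If a list $p$ gives $s$ her $(k+1)$-th choice $c$, then the list $p'$ obtained by exchanging entries $k$ and $k+1$ also gives her $c$.*

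*Proof.* Let $\mu$ be the outcome under $p$. The exchange affects no comparison between two other students. It affects the standing of $s$ only at the two exchanged colleges, and at $c$ she can only rise.

*She gets one of the first $k$ entries of $p'$.* The matching $\mu$ is still R-stable under $p'$. Indeed, the colleges that $s$ now prefers to $c$ are her first $k-1$ choices, whose merit orders are unchanged. No other student has risen relative to a student admitted by $\mu$ at the same college. By Property 1, $s$ gets $c$ or a college listed before it.

*She gets none of the first $k-1$.* Under $p$ she crosses off all of these. Until she has done so, her head is one of them, so every rejection up to that moment is also legal under $p'$. By Property 1 we may begin the run for $p'$ with those rejections. ∎

Extending a short list cannot hurt $s$. If she was matched, the same run gives the same result, and otherwise she had nothing to lose. So consider only complete lists.

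Any two complete lists differ by a renaming of the colleges. A renaming preserves the quotas and her belief, and the mechanism ignores names. Hence the probability $\pi_k$ that she gets the $k$-th entry of her list is the same for all complete lists. Lemma 2 gives

$$\pi_1\ge\pi_2\ge\dots\ge\pi_m .$$

Under any complete list, her probability of entering one of her $k$ favourite colleges is a sum of $k$ of these terms with distinct indices. It is therefore at most $\pi_1+\dots+\pi_k$, which the true list attains. Expected utility is a constant plus a non-negative combination of these probabilities. ∎

### B Proof of Property 3

There are four colleges $a,b,x,y$, each with one seat. All use $h(r)=110-10r$, the bonus function of Liu and Chiu's simulations. Colleges $b,x,y$ have factor $0$ and so rank by score. The true factor of $a$ is $1/2$.

| Student | Score | List | Merit at $a$, $\alpha_a=1/2$ | Merit at $a$, $\alpha_a=1$ |
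|---|---|---|---|---|
| $u$ | 100 | $x,y,a,b$ | 90 | 80 |
| $v$ | 90 | $y,x,a,b$ | 85 | 80 |
| $s_1$ | 55 | $x,y,a,b$ | 67.5 | 80 |
| $s_2$ | 50 | $b,a,x,y$ | 70 | 90 |
| $s_3$ | 10 | $x,a,y,b$ | 50 | 90 |

Whatever $a$ reports, $u$ keeps $x$ and $v$ keeps $y$. Thus $s_1$ and $s_3$ both reach $a$, while $s_2$ is held at $b$.

- **If $a$ reports $1/2$,** it keeps $s_1$. Student $s_3$ is rejected by $a$, $y$ and $b$, and the run ends. College $a$ gets $s_1$.
- **If $a$ reports $1$,** it keeps $s_3$. Student $s_1$ moves to $b$ and displaces $s_2$. Then $s_2$ moves to $a$, where she ties with $s_3$ on merit and wins on score. Student $s_3$ is rejected by $y$ and $b$, and the run ends. College $a$ gets $s_2$.

The true merits are $70$ for $s_2$ and $67.5$ for $s_1$, so the misreport is profitable. For $m>4$, append the extra colleges to every list. Only $s_3$ ever reaches them. ∎

The faulty step in the original proof is in the last lemma of its Appendix D. That lemma assumes that a student who reaches a college earlier has the larger bonus there. Here $s_1$ reaches $a$ before $s_2$ but has the smaller bonus.

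### C Proof of Property 4

Throughout, $c$ ranks by its true merit order and the other colleges by their reported ones.

**Lemma 3.** *In both cases there is a strict order on the listed pairs that agrees with every student's list and every college's merit order.*

*Proof.* In case 2, order the pairs $(s,d)$ by decreasing merit, then by decreasing score, then by the lottery, and finally by increasing $r_s(d)$. This agrees with the merit orders by definition. It agrees with the lists because the common bonus function is non-increasing.

In case 1, draw an arrow $(s,d)\to(s,e)$ when $s$ prefers $d$ to $e$, and an arrow $(s,d)\to(t,d)$ when $d$ ranks $s$ above $t$. It suffices to exclude directed cycles. By transitivity, a shortest cycle alternates between the two kinds of arrow.

Order the students by score and then by the lottery. Since the cycle returns to its start, it has an arrow $(s,d)\to(t,d)$ with $t$ ahead of $s$ in this order. College $d$ can rank $s$ above $t$ only if $r_s(d)<r_t(d)$. The preceding arrow gives $r_s(d)\ge2$, so $r_t(d)\ge3$. The following arrow then shows that $t$ lists a fourth college, a contradiction. ∎

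Let $\mu$ be the truthful outcome and $\nu$ the outcome of another report by $c$. By Property 1, no pair blocks $\mu$, and no pair involving a college other than $c$ blocks $\nu$.

Let $s^*$ be the $j$-th best student in $\nu(c)$. Delete all pairs below $(s^*,c)$ in the order of Lemma 3, from the lists and from both matchings. The two statements about blocking remain true, because whatever prevents a surviving pair from blocking is either that pair itself or pairs above it. Keep the names $\mu,\nu$ for the reduced matchings. Now $|\nu(c)|=j$, and we must show that $|\mu(c)|\ge j$.

Suppose not. Let $A$ be the set of students who strictly prefer $\mu$ to $\nu$, all of whom are matched in $\mu$. Put $D=\{c\}\cup\mu(A)$.

- If $d\in D$ and $d\neq c$, choose $s\in A$ with $\mu(s)=d$. Since $(s,d)$ does not block $\nu$, the matching $\nu$ fills $d$ with students ranked above $s$.
- If $d=c$, then $|\mu(d)|<|\nu(d)|$, so $d$ has a vacancy in $\mu$.

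Thus $|\nu(d)|\ge|\mu(d)|$ for every $d\in D$, strictly for $d=c$. Moreover, in both cases any $t\in\nu(d)\setminus\mu(d)$ would block $\mu$ with $d$ unless she prefers $\mu(t)$ to $d$. Hence every such $t$ lies in $A$, and

$$|A|\;\ge\;\sum_{d\in D}|\nu(d)\setminus\mu(d)|\;>\;\sum_{d\in D}|\mu(d)\setminus\nu(d)|\;\ge\;|A|.$$

This is a contradiction. ∎
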